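# On the Largest Gain from Adaptivity for Estimation from Noisy Linear Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many measurements adaptivity can save in linear estimation under Gaussian noise. An unknown vector $\theta$ lies in a known symmetric convex set $K\subset\mathbb R^n$. Each measurement returns $\langle x,\theta\rangle$ plus noise, for a vector $x$ chosen from a set $\mathcal X$, and $\theta$ must be estimated in a given seminorm. For exact measurements and deterministic algorithms, a classical theorem says that adaptivity improves the error by at most a factor of two. Under noise, the only general bound we know of limits the saving to a factor $O(n)$.

We show that the right factor is $\sqrt n$. If an adaptive algorithm reaches accuracy $\varepsilon$ with $T$ measurements, then a fixed design reaches accuracy $6\varepsilon$ with $O(\sqrt n\,T+n)$ measurements. This holds for every such $K$, every measurement set and every seminorm.

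We also prove two bounds that do not depend on the dimension. If the mean responses are bounded by one, then $O(T^2)$ non-adaptive measurements suffice. If $K$ and $\mathcal X$ lie in the Euclidean unit ball, then $O(T^{3/2})$ suffice.

The orders $\sqrt n\,T$, $T^2$ and $T^{3/2}$ are all attained, with no logarithmic gaps. The saving can be of order $n$ if symmetry or convexity is dropped, or if the constant $6$ is replaced by one below $2$.

## 1 Introduction

Whether earlier observations should guide later measurements is one of the oldest questions in the design of experiments. For exact measurements and deterministic algorithms it has a general answer. If the unknown ranges over a symmetric convex set, a non-adaptive method comes within a factor of two of the best adaptive error (Bakhvalov, 1971; Gal and Micchelli, 1980; Traub and Woźniakowski, 1980). Such sets include subspaces, smoothness classes, and the norm balls behind the lasso, the group lasso and kernel regression. In statistical learning the measurements are noisy, and this theorem does not apply. Adaptive sensing and active regression have mostly been analyzed one model at a time.

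We consider the general noisy problem. An instance consists of a compact measurement set $\mathcal X$ spanning $\mathbb R^n$, a nonempty parameter set $K\subset\mathbb R^n$, and a seminorm $\|\cdot\|$. In round $t$, an algorithm picks $x_t\in\mathcal X$ and observes
$$y_t=\langle x_t,\theta\rangle+\eta_t,\qquad \eta_t\sim\mathcal N(0,1)\ \text{independently}.$$
It is *$\varepsilon$-accurate* if its output $\hat\theta\in\mathbb R^n$ satisfies $\mathbb P(\|\hat\theta-\theta\|\le\varepsilon)\ge 2/3$ for every $\theta\in K$. It is *non-adaptive* if it picks all measurement vectors before seeing a response. Both kinds of algorithm may be randomized. Let $T_{\rm ad}(\varepsilon)$ and $T_{\rm na}(\varepsilon)$ be the least positive numbers of measurements with which adaptive and non-adaptive algorithms can be $\varepsilon$-accurate.

The best understood case is that of sparse vectors, where adaptivity gains at most a logarithmic factor (Arias-Castro, Candès and Davenport, 2013). For an arbitrary instance, one can prepare an answer to every possible query with $O(n)$ measurements, which gives $T_{\rm na}(\varepsilon)=O(n\,T_{\rm ad}(\varepsilon))$ (Appendix A). This leaves the following question.

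> *How much can adaptivity save in noisy linear estimation over a symmetric convex set? In particular, can the saving be linear in the dimension, or exponential in the number of adaptive measurements?*

### 1.1 Notations

We write $[L]=\{1,\dots,L\}$ and $\|v\|_A^2=v^\top Av$. The Euclidean unit ball is $\mathbb B_n$, and $K$ is symmetric if $K=-K$. An instance is *bounded* if $|\langle x,\theta\rangle|\le1$ on $\mathcal X\times K$. It is *ball-bounded* if $\mathcal X,K\subset\mathbb B_n$.

An algorithm with $T$ rounds can be run on any parameter $\vartheta\in\mathbb R^n$, including those outside $K$. Let $P_\vartheta$ be the law of its transcript, meaning its random seed and its responses. Put $A_\vartheta:=\mathbb E_\vartheta\sum_{t\le T}x_tx_t^\top$. The chain rule gives
$$\mathrm{KL}(P_\vartheta\,\|\,P_{\vartheta'})=\tfrac12\|\vartheta-\vartheta'\|_{A_\vartheta}^2.\tag{1}$$
Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute unless a subscript shows a dependence.

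### 1.2 Our Contributions and Techniques

Our main result turns any $\varepsilon$-accurate adaptive algorithm with $T$ measurements into a $6\varepsilon$-accurate fixed design with $O(\sqrt n\,T+n)$ measurements (Theorem 4).

We first compute a least-squares estimate and simulate the adaptive algorithm as though this estimate were the true parameter. With about $nT/\kappa$ measurements, the simulation is within KL divergence $\kappa$ of a real run. A single simulation may be useless, but $e^{O(\kappa)}$ simulations are likely to include an accurate output, and they cost no measurements.

We then select a good output from this list. Symmetry and convexity allow this to be done with $O(\kappa T)$ further measurements, chosen without knowing the list. The two costs balance at $\kappa=\sqrt n$.

In bounded instances the list can be generated with no data at all. This gives $O(T^2)$ measurements for bounded instances and $O(T^{3/2})$ for ball-bounded ones (Theorem 5). Thus active regression over a bounded symmetric convex class saves at most quadratically over i.i.d. sampling from a suitable fixed distribution.

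We match these bounds using balls of mixed norms, including the group-lasso ball with unit-norm measurements and Euclidean loss (Theorem 6). Finally, we show that symmetry, convexity and some loss in accuracy are each necessary (Theorem 7). Our bounds concern the number of measurements. The conversion is not computationally efficient.

### 1.3 Related Works

The noiseless question is the adaption problem of information-based complexity (Novak, 1996). For randomized algorithms, Heinrich (2024) obtained polynomial gaps using mixed-norm spaces, and Krieg, Novak and Ullrich (2025) bounded the possible gain in error. See Krieg and Ullrich (2026) for a survey. Plaskota (1996) showed that under noise, adaptive methods can beat deterministic designs by using the noise as a source of randomness. We allow random designs, so our separations have a different cause.

For noisy measurements, adaptivity is known to help with several non-convex models. Examples are piecewise constant functions (Castro, Willett and Nowak, 2005), tree-sparse vectors (Soni and Haupt, 2014) and phase retrieval (Lattimore and Hao, 2021).

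The closest separation is due to Maiti, Xu and Jamieson (2026), for best arm identification on a union of Euclidean balls. They estimate the norm of each block before learning a direction within one block. Section 3 uses this strategy and their statistic for the squared norm. Our point-query instance is a noisy variant of Heinrich's mixed-norm examples. These works exhibit gains on particular instances, and our main contribution is the matching limit on all instances.

Several ingredients of that limit are known. Running the algorithm on the zero parameter comes from the classical noiseless proof. The duality in Lemma 2 follows Donoho (1994), and Lemma 3 is a minimum-distance rule in the manner of Yatracos (1985). Hopkins, Kane, Lovett and Mahajan (2022) build candidate lists by running a learner on artificial labels. The mixture bound in Section 2.3 is standard in online Bayesian prediction (Kakade and Ng, 2004).

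## 2 Results on the Gain from Adaptivity

Section 2.1 gives three lemmas for removing adaptivity. Section 2.2 combines them into the $\sqrt n$ bound, and Section 2.3 into the dimension-free bounds. Section 2.4 gives matching instances, and Section 2.5 examines the assumptions.

In Sections 2.1–2.3, $K$ is symmetric and convex. We fix an $\varepsilon$-accurate algorithm $\mathsf{Alg}$ with $T$ measurements and write $A:=A_0$ for its expected design matrix at the zero parameter.

### 2.1 Generating and Selecting Candidates

We first show that an inexact simulation still yields a useful list.

**Lemma 1.** *Let $\theta\in K$, and let $Q$ be a law on transcripts with $\mathrm{KL}(P_\theta\|Q)\le\kappa$. Draw $L=\lceil7e^{3\kappa/2}\rceil$ independent transcripts from $Q$. With probability at least $0.9$, the output of $\mathsf{Alg}$ on one of them is within $\varepsilon$ of $\theta$.*

*Proof.* Let $p\ge2/3$ and $q$ be the probabilities, under $P_\theta$ and $Q$, that the output is within $\varepsilon$ of $\theta$. By data processing,
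$$\kappa\ge p\log\frac pq+(1-p)\log\frac{1-p}{1-q}\ge \frac23\log\frac1q-\log2.$$
Hence $q\ge2^{-3/2}e^{-3\kappa/2}$. All $L$ draws fail with probability at most $e^{-Lq}<0.1$. ∎

Next, the single matrix $A$ is informative about every linear functional that matters for the loss.

**Lemma 2.** *Suppose $|\langle f,v\rangle|\le\|v\|$ for all $v\in\mathbb R^n$. Then there is $h\in\mathbb R^n$ with*
$$\|h\|_A\le3\varepsilon\qquad\text{and}\qquad|\langle f-Ah,\theta\rangle|\le\varepsilon\quad\text{for all }\theta\in K.$$

*Proof.* Take $v\in K$ with $\|v\|>\varepsilon$. No output is within $\varepsilon$ of both $v$ and $-v$, and both lie in $K$. Therefore $\mathrm{TV}(P_v,P_{-v})\ge1/3$. By (1) and Pinsker's inequality, $\mathrm{TV}(P_0,P_{\pm v})\le\|v\|_A/2$. It follows that $\|v\|_A\ge1/3$.

The same holds for $cv\in K$ whenever $\varepsilon/\|v\|<c\le1$. Letting $c$ decrease to $\varepsilon/\|v\|$ gives $\|v\|\le3\varepsilon\|v\|_A$. Including the case $\|v\|\le\varepsilon$, we obtain
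$$\|v\|\le\varepsilon+3\varepsilon\|v\|_A\qquad\text{for all }v\in K.$$

The set $H=\{h\in\operatorname{range}(A):\|h\|_A\le3\varepsilon\}$ is compact and convex, and $\max_{h\in H}\langle Ah,v\rangle=3\varepsilon\|v\|_A$. Sion's minimax theorem gives
$$\min_{h\in H}\sup_{v\in K}\langle f-Ah,v\rangle=\sup_{v\in K}\big(\langle f,v\rangle-3\varepsilon\|v\|_A\big)\le\varepsilon.$$
The bound on the absolute value follows from $K=-K$. ∎

Selecting from a list therefore reduces to estimating finitely many functionals of the form $\langle Ah,\theta\rangle$.

**Lemma 3.** *For any $z_1,\dots,z_L\in\mathbb R^n$ there are vectors $(h_{ij})_{i,j\in[L]}$ with $\|h_{ij}\|_A\le3\varepsilon$, and a selection rule, with the following property. Suppose $\theta\in K$ is within $\varepsilon$ of some $z_{i_*}$, and the rule receives numbers $m_{ij}$ with*
$$|m_{ij}-\langle Ah_{ij},\theta\rangle|\le\varepsilon/2\qquad\text{for all }i,j.\tag{2}$$
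*Then it selects a candidate within $6\varepsilon$ of $\theta$.*

*Proof.* By Hahn–Banach, choose $f_{ij}$ with $|\langle f_{ij},\cdot\rangle|\le\|\cdot\|$ and $\langle f_{ij},z_i-z_j\rangle=\|z_i-z_j\|$. Let $h_{ij}$ be the vector that Lemma 2 gives for $f_{ij}$. Taking the admissible vectors of least Euclidean norm makes these choices measurable. The rule selects an index $\ell$ minimizing
$$\Delta(\ell):=\max_{i,j}|\langle f_{ij},z_\ell\rangle-m_{ij}|.$$
By Lemma 2 and (2), $|m_{ij}-\langle f_{ij},\theta\rangle|\le3\varepsilon/2$. Hence $\Delta(\ell)\le\Delta(i_*)\le5\varepsilon/2$, and
$$\|z_\ell-z_{i_*}\|=\langle f_{\ell i_*},z_\ell-z_{i_*}\rangle\le\Delta(\ell)+\Delta(i_*)\le5\varepsilon.$$
The triangle inequality finishes the proof. ∎

### 2.2 A Fixed Design Within a Factor $\sqrt n$ of Every Adaptive Algorithm

By Lemma 9 in Appendix A, there is a matrix $\Sigma\in\operatorname{conv}\{xx^\top:x\in\mathcal X\}$ with $x^\top\Sigma^{-1}x\le n$ for all $x\in\mathcal X$. The matrix $A/T$ lies in the same convex hull. Thus
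$$M:=\sqrt n\,(T\Sigma+1600A)$$
is a nonnegative combination of matrices $xx^\top$ with total weight $1601\sqrt n\,T$. Lemma 10 rounds it to a deterministic list of $O(\sqrt n\,T+n)$ measurement vectors whose design matrix $V=\sum xx^\top$ satisfies $V\succeq M$.

Measure this list twice. The two least-squares estimates $Y$ and $Y'$ are independent, each with law $\mathcal N(\theta,V^{-1})$. No other measurements are taken.

**Generating candidates.** Run $\mathsf{Alg}$ independently $L=\lceil7e^{7.5\sqrt n}\rceil$ times, answering each query $x$ with a simulated draw from $\mathcal N(\langle x,Y\rangle,1)$. Let $z_1,\dots,z_L$ be the outputs.

By (1), $\mathrm{KL}(P_\theta\|P_Y)=\frac12\|\theta-Y\|^2_{A_\theta}$. The matrix $A_\theta$ describes a run on the true parameter, so it does not depend on $Y$. Consequently,
$$\mathbb E_Y\,\mathrm{KL}(P_\theta\|P_Y)=\frac12\operatorname{tr}(A_\theta V^{-1})\le\frac{\operatorname{tr}(A_\theta\Sigma^{-1})}{2\sqrt n\,T}\le\frac{\sqrt n}2.$$
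By Markov's inequality, the divergence is at most $5\sqrt n$ with probability at least $0.9$. Given such a $Y$, Lemma 1 shows that some candidate is within $\varepsilon$ of $\theta$ with probability at least $0.9$.

**Selecting a candidate.** Apply Lemma 3 with $m_{ij}:=\langle Ah_{ij},Y'\rangle$. The list is independent of $Y'$. Given the list, the error of $m_{ij}$ is a centered Gaussian with variance
$$h_{ij}^\top AV^{-1}Ah_{ij}\le\frac{\|h_{ij}\|_A^2}{1600\sqrt n}\le\frac{9\varepsilon^2}{1600\sqrt n},$$
where we used $V\succeq1600\sqrt n\,A$. Since $L\le8e^{7.5\sqrt n}$, condition (2) fails with probability at most
$$2L^2e^{-1600\sqrt n/72}\le128\,e^{-7.2\sqrt n}<0.1.$$
The three failure probabilities sum to less than $1/3$, which proves our main result.

**Theorem 4.** *For every instance with $K$ symmetric and convex, and every $\varepsilon>0$,*
$$T_{\rm na}(6\varepsilon)=O\big(\sqrt n\;T_{\rm ad}(\varepsilon)+n\big).$$
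*The bound is achieved by a deterministic design.*

The same argument compares errors at similar budgets. For $\rho\ge1$, round $M/\rho^2$ in place of $M$. Apply the procedure to $Y/\rho$ and $Y'/\rho$, which estimate $\theta/\rho\in K$ with covariance at most $M^{-1}$, and multiply its output by $\rho$. This gives
$$T_{\rm na}(6\rho\varepsilon)=O\big(\sqrt n\,T_{\rm ad}(\varepsilon)/\rho^2+n\big).$$
In particular, $O(T+n)$ non-adaptive measurements lose at most a factor $6n^{1/4}$ in accuracy.

### 2.3 Dimension-Free Bounds for Bounded Instances

Assume that the instance is bounded. Suppose a known law $Q$ satisfies $\mathrm{KL}(P_\theta\|Q)\le\kappa$ for all $\theta\in K$. Lemma 1 then supplies a list with $\log L=O(1+\kappa)$ and uses no measurements. It remains to ensure (2).

Let $\lambda$ be the law of $x_t$ at a uniformly random round of a run of $\mathsf{Alg}$ on the zero parameter. Then $\mathbb E_{x\sim\lambda}[xx^\top]=A/T$. Draw $x\sim\lambda$ and observe its response $y$. For $\|h\|_A\le3\varepsilon$, the variable $\xi=T\langle x,h\rangle y$ satisfies
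$$\mathbb E\xi=\langle Ah,\theta\rangle,\qquad \mathbb E\xi^2=T^2\,\mathbb E\big[\langle x,h\rangle^2(1+\langle x,\theta\rangle^2)\big]\le18T\varepsilon^2.$$

Take $J=\lceil8\log(10L^2)\rceil$ groups of $288T$ independent measurements of this kind. By Chebyshev's inequality, a group mean of $\xi$ errs by more than $\varepsilon/2$ with probability at most $1/4$. By Hoeffding's inequality, the median of the group means does so with probability at most $e^{-J/8}$. The same data serve all the $h_{ij}$, so (2) holds with probability at least $0.9$. Lemmas 1 and 3 now give
$$T_{\rm na}(6\varepsilon)=O\big((1+\kappa)T\big).\tag{3}$$

**Bounded instances.** Take $Q=P_0$. By (1), $\mathrm{KL}(P_\theta\|P_0)\le T/2$.

**Ball-bounded instances.** Take the mixture $Q=\mathbb E_G P_{\tau G}$, where $G\sim\mathcal N(0,I_n)$. Let $p_\vartheta$ and $q$ be the densities of the responses, given the seed, under $P_\vartheta$ and $Q$. A Gaussian change of variables gives
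$$q=\mathbb E_G\Big[p_{\theta+\tau G}\,\exp\Big(-\frac{\langle\theta,G\rangle}{\tau}-\frac{\|\theta\|_2^2}{2\tau^2}\Big)\Big].$$
By Jensen's inequality, $\log q\ge\mathbb E_G\log p_{\theta+\tau G}-\|\theta\|_2^2/(2\tau^2)$. Hence, by (1),
$$\mathrm{KL}(P_\theta\|Q)\le\mathbb E_G\,\mathrm{KL}(P_\theta\|P_{\theta+\tau G})+\frac1{2\tau^2}=\frac{\tau^2\operatorname{tr}A_\theta}2+\frac1{2\tau^2}.$$
Since $\operatorname{tr}A_\theta\le T$, the choice $\tau^2=T^{-1/2}$ gives $\kappa=\sqrt T$.

We insert these two values of $\kappa$ in (3). When $T\ge\sqrt n$, we can also use Theorem 4, whose additive term is then absorbed. This yields the following bounds.

**Theorem 5.** *Let $K$ be symmetric and convex, and suppose $T_{\rm ad}(\varepsilon)\le T$.*

1. *If the instance is bounded, then $T_{\rm na}(6\varepsilon)=O(T\min\{T,\sqrt n\})$.*
2. *If it is ball-bounded, then $T_{\rm na}(6\varepsilon)=O(T\min\{\sqrt T,\sqrt n\})$.*

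With point queries on a finite domain of any size, the first part covers every symmetric convex class of functions bounded by one. The second covers symmetric convex subsets of the unit ball of a reproducing kernel Hilbert space whose kernel is bounded by one.

### 2.4 Structured Sets for Which the Bounds Are Attained

Fix positive integers $d$ and $s$, and let $n=d^2$. Split $\theta$ into $d$ blocks $\theta^{(1)},\dots,\theta^{(d)}\in\mathbb R^d$. The loss is $\|\theta\|=\sqrt{s/d}\,\|\theta\|_2$, and we write $r_i=\sqrt{s/d}\,\|\theta^{(i)}\|_2$. We use two instances:

- **(G)** $\mathcal X=\mathbb B_n$ and $K=\{\theta:\sum_ir_i\le1\}$.
- **(P)** $\mathcal X=\{e_1,\dots,e_n\}$ and $K=\{\theta:\sum_i\|\theta^{(i)}\|_\infty\le s^{-1/2}\}$.

In both, $\sum_ir_i\le1$ on $K$. Instance (P) is bounded, and (G) is ball-bounded when $s\ge d$. For $s=d$, instance (G) is the group-lasso unit ball with Euclidean loss.

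Consider a $\frac14$-accurate non-adaptive algorithm with $N$ measurements in $\mathbb B_n$. Put $w_j=\mathbb E\sum_tx_{t,j}^2$. Since $\sum_jw_j\le N$, some block has total weight at most $N/d$. Let $\theta$ equal $\sigma/\sqrt s$ on this block and zero elsewhere, with $\sigma$ uniform on $\{\pm1\}^d$. This vector lies in $K$ in both instances.

By (1) and Pinsker's inequality, flipping $\sigma_j$ changes the law of the transcript by at most $\sqrt{w_j/s}$ in total variation. Let $F$ be the fraction of coordinates in the block on which $\hat\theta$ has the wrong sign. Assouad's argument and Jensen's inequality give
$$\mathbb EF\ge\frac1{2d}\sum_{j\in\text{block}}\Big(1-\sqrt{w_j/s}\Big)\ge\frac12\Big(1-\sqrt{\frac N{sd^2}}\Big).$$
Each wrong sign adds at least $1/d$ to $\|\hat\theta-\theta\|^2$. Thus $F\le1/16$ with probability at least $2/3$, and $\mathbb EF\le\frac13+\frac23\cdot\frac1{16}=\frac38$. Comparing the two bounds gives $N\ge sd^2/16$.

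An adaptive algorithm can first find the few blocks of substantial norm and then estimate only those. Proposition 8 in Section 3 shows that this takes $O_\varepsilon(sd)$ measurements. Together, the two bounds give the following separation.

**Theorem 6.** *In both (G) and (P), for every $\varepsilon\in(0,1)$,*
$$T_{\rm ad}(\varepsilon)=O_\varepsilon(sd)\qquad\text{and}\qquad T_{\rm na}(1/4)\ge sd^2/16.$$
*In particular, $T_{\rm na}(6\varepsilon)=\Omega(\sqrt n\;T_{\rm ad}(\varepsilon))$ for $\varepsilon=1/24$.*

Theorems 4–6 determine the worst case as a function of both $n$ and $T$.

| Instances in $\mathbb R^n$ with $K$ symmetric convex and $T_{\rm ad}(\varepsilon)\le T$ | Largest value of $T_{\rm na}(6\varepsilon)$ |
|---|---|
| All instances, for $T\ge\sqrt n$ | $\Theta(T\sqrt n)$ |
| Bounded instances | $\Theta(T\min\{T,\sqrt n\})$ |
| Ball-bounded instances | $\Theta(T\min\{\sqrt T,\sqrt n\})$ |

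*Table 1: The cost of giving up adaptivity.*

To verify the lower bounds in the table, rescale the seminorm so that $\varepsilon=1/24$. Let $C$ be the adaptive constant in Theorem 6, and put $T_0=\lfloor T/C\rfloor$. If $T_0=0$, all entries are constants. Otherwise choose $d$ as follows and put $s=\lfloor T_0/d\rfloor$.

- For the first two rows, use (P) with $d=\min\{T_0,\lfloor\sqrt n\rfloor\}$.
- For the last row, use (G) with $d=\lfloor\sqrt{\min\{T_0,n\}}\rfloor$, so that $s\ge d$.

In each case $sd\le T_0$ and $sd^2\ge T_0d/2$. Appending coordinates on which $K$ vanishes brings the dimension to $n$ and affects neither bound.

### 2.5 Sets for Which Adaptivity Gains a Factor $n$

Symmetry and convexity entered Theorems 4 and 5 only through Lemma 2. Without them, a cheap measurement can reveal where an expensive one is needed, and no single design serves all parameters. The next theorem, proved in Appendix B, makes this precise.

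**Theorem 7.** *Fix $\rho\ge1$. In each case below, for infinitely many $n$, there are a bounded instance and an $\varepsilon>0$ with*
$$T_{\rm ad}(\varepsilon)=O_\rho(\log n)\qquad\text{and}\qquad T_{\rm na}(\rho\varepsilon)=\Omega_\rho(n\log n).$$

1. *$K$ is convex but not symmetric.*
2. *$K$ is symmetric but not convex.*
3. *$K$ is symmetric and convex, and $\rho<2$.*

The elementary $O(n)$ bound is therefore sharp in all three cases, and the saving is exponential in the number of adaptive measurements.

## 3 An Algorithm for Block Screening

This section proves the adaptive half of Theorem 6.

**Proposition 8.** *In both (G) and (P), $T_{\rm ad}(\varepsilon)=O_\varepsilon(sd)$ for every $\varepsilon\in(0,1)$.*

A *probe* of block $i$ draws a random vector $x$ supported on that block. In (G), its entries on the block are independent signs divided by $\sqrt d$. In (P), it is a uniformly chosen coordinate vector. The probe measures $x$ a total of $s$ times, computes the mean response $\bar y$, and returns $Z=s\bar y^2-1$. In (G), this is the statistic of Maiti, Xu and Jamieson (2026), up to scaling.

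Put $\mu=\sqrt s\,\langle x,\theta\rangle$. Then $Z=(\mu+g)^2-1$ for an independent standard Gaussian $g$, and $\mathbb E\mu^2=r_i^2\le1$. Also $\mathbb E\mu^4\le3$, by the fourth moment of a Rademacher sum in (G) and because $|\mu|\le1$ in (P). Hence
$$Z\ge-1,\qquad\mathbb EZ=r_i^2,\qquad\mathbb EZ^2=\mathbb E\mu^4+4r_i^2+2\le9.$$

We feed these probes to a sequential test. As in sparse recovery (Malloy and Nowak, 2014), this avoids the logarithm that a union bound over blocks would cost. Set
$$\alpha=\frac{\varepsilon^2}2,\qquad b=\frac{20}{\alpha^2}\log\frac{10}\alpha,\qquad B=\frac{4(b+2)}{\alpha^2}+\frac2\alpha,\qquad m=\Big\lceil\frac{200B}{\varepsilon^2}\Big\rceil.$$

**Algorithm 1 (block screening).**

1. For each block, take probes and keep the running sum of $D:=Z-\alpha^2/2$. Discard the block as soon as the sum is at most $-b$. Keep it if this has not happened after $d$ probes.
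2. If the total number of probes is about to exceed $10Bd$, stop and output zero.
3. Measure each coordinate of each kept block $ms$ times. Output the empirical means on these blocks and zero elsewhere.

Each kept block uses $d$ probes, so at most $10B$ blocks reach step 3. The algorithm therefore takes at most $10B(1+m)sd$ measurements. We analyze step 1 as if it always ran to completion, using $D\ge-2$ and $\mathbb ED^2\le10$.

**Large blocks are kept.** If $r_i\ge\alpha$, then $\mathbb ED\ge\alpha^2/2$. Let $\beta=\alpha^2/20$. Since $e^u\le1+u+u^2$ for $u\le1$,
$$\mathbb Ee^{-\beta D}\le1-\beta\alpha^2/2+10\beta^2=1.$$
By Ville's inequality, the block is discarded with probability at most $e^{-\beta b}=\alpha/10$. There are at most $1/\alpha$ such blocks, so all are kept with probability at least $0.9$.

**Few probes are used.** If $r_i\le\alpha/2$, then $\mathbb ED\le-\alpha^2/4$. The running sum is at least $-b-2$ when probing ends. By Wald's identity, the expected number of probes is at most $4(b+2)/\alpha^2$. At most $2/\alpha$ blocks have $r_i>\alpha/2$, and each uses at most $d$ probes. The expected total is thus at most $Bd$, and step 2 is triggered with probability at most $0.1$.

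**Final guarantee.** Each kept block contributes $1/m$ in expectation to $\|\hat\theta-\theta\|^2$. Their total has expectation at most $10B/m\le\varepsilon^2/20$, so it is at most $\varepsilon^2/2$ with probability at least $0.9$. If all large blocks are kept, the discarded blocks contribute at most $\alpha\sum_ir_i\le\varepsilon^2/2$. Hence $\|\hat\theta-\theta\|\le\varepsilon$ with probability at least $0.7$. ∎

## 4 Conclusion and Future Works

Allowing a constant factor in accuracy, the largest saving from adaptivity over symmetric convex sets is $\Theta(\sqrt n)$, both for bounded instances and for arbitrary instances with $T\ge\sqrt n$. In terms of $T$ alone, the worst-case non-adaptive cost is $\Theta(T^2)$ for bounded instances and $\Theta(T^{3/2})$ for ball-bounded ones.

We leave several questions open. Can the additive $n$ in Theorem 4 be removed for unbounded instances with $T<\sqrt n$, a regime that includes nearly noiseless measurements? What is the best constant in the accuracy, which we have placed between $2$ and $6$? Is the factor $n^{1/4}$ at similar budgets attained? Finally, our conversion uses $e^{O(\sqrt n)}$ simulations, and we do not know whether polynomially many would suffice.

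## Appendix A. Technical Lemmas

**Lemma 9** (Kiefer and Wolfowitz, 1960). *If $\mathcal X$ is compact and spans $\mathbb R^n$, then some invertible $\Sigma\in\operatorname{conv}\{xx^\top:x\in\mathcal X\}$ satisfies $x^\top\Sigma^{-1}x\le n$ for all $x\in\mathcal X$.*

**Lemma 10** (rounding). *Let $M=\sum_iw_ix_ix_i^\top$ be a finite sum with $w_i\ge0$ and $\sum_iw_i=W$. There is a list of at most $9W+4(n+1)$ of the $x_i$, with repetitions, whose design matrix is $\succeq M$.*

*Proof.* We use the theorem of Batson, Spielman and Srivastava (2012). For finitely many $v_i\in\mathbb R^r$, there are $c_i\ge0$, at most $4r$ of them nonzero, with
$$\sum_iv_iv_i^\top\preceq\sum_ic_iv_iv_i^\top\preceq9\sum_iv_iv_i^\top.$$
Apply it to $v_i=\sqrt{w_i}\,(x_i,1)\in\mathbb R^{n+1}$. The upper-left block gives $\sum_ic_iw_ix_ix_i^\top\succeq M$, and the last diagonal entry gives $\sum_ic_iw_i\le9W$. Take $\lceil c_iw_i\rceil$ copies of $x_i$. ∎

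These lemmas also give the elementary bound quoted in the introduction. Rounding $n\Sigma$ yields $O(n)$ measurements whose least-squares estimate $Y$ has $\operatorname{Var}\langle x,Y\rangle\le1$ for all $x\in\mathcal X$. After adding Gaussian noise to raise the variance to one, $Y$ answers any single query with exactly the right law. Thus $T$ independent copies simulate any adaptive algorithm with $T$ rounds, for any $K$.

## Appendix B. Proof of Theorem 7

**The instances.** Fix an integer $q\ge8$ and $\gamma\in(0,1)$. For $k\ge2$, put $m=\lceil\log k\rceil$. Let $U=\{u\in\mathbb R^q:\sum_lu_l=0\}$ and $w_l=e_l-\mathbf 1/q\in U$. Parameters have the form
$$\theta=(p,u_1,\dots,u_k)\in\mathbb R^k\times U^k,$$
so $n=kq$. The loss is $\|\theta\|=\max_j\|u_j\|_1$. One may measure $\langle\sigma,p\rangle$ for any $\sigma\in\{\pm1\}^k$, or any coordinate of any $u_j$ divided by $\sqrt m$.

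Let $\theta_{jl}$ have $p=e_j$, $u_j=w_l$, and all other blocks zero. The three parameter sets are
$$K_1=\operatorname{conv}\{\theta_{jl}\},\qquad K_2=K_1\cup(-K_1),\qquad K_3=\operatorname{conv}K_2.$$
Every element of $K_3$ equals $\sum c_{jl}\theta_{jl}$ with $\sum|c_{jl}|\le1$. For such an element,
$$p_j=\sum_lc_{jl},\qquad u_j=(c_{j1},\dots,c_{jq})-p_j\mathbf 1/q.$$
It follows that $\|u_j\|_1\le2|p_j|$ on $K_2$ and $\|u_j\|_1\le1+|p_j|$ on $K_3$. Each measurement has absolute mean at most one at every $\theta_{jl}$, so all three instances are bounded.

**Adaptive upper bound.** Measure $\langle\sigma,p\rangle$ for uniformly random $\sigma$. For each $j$, the product $\sigma_jy$ has mean $p_j$ and is sub-Gaussian with variance proxy $2$. Hence $O(m/\gamma^2)$ measurements give $\max_j|\hat p_j-p_j|\le\gamma$ with probability at least $0.9$.

On this event, at most $1/\gamma$ indices have $|\hat p_j|>2\gamma$, since $\|p\|_1\le1$. If there are more, output zero. Otherwise, estimate the corresponding blocks by coordinate averages projected onto $U$. With $O_{q,\gamma}(m)$ measurements, all these estimates have $\ell_1$ error at most $\gamma$ with probability at least $0.9$. Output zero on the remaining blocks, which have $|p_j|\le3\gamma$. The resulting accuracy is $6\gamma$ on $K_1$ and $K_2$, and $1+3\gamma$ on $K_3$.

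**Non-adaptive lower bound.** We first show that any $z\in U$ has $\|z-w_l\|_1\ge2-4/q$ for at least half of the indices $l$. Put $c=z+\mathbf 1/q$, so that $\|c\|_1\ge1$. At least half of the indices satisfy $|c_l|\le2\|c\|_1/q$, and for them
$$\|z-w_l\|_1=\|c-e_l\|_1\ge1+\|c\|_1-2|c_l|\ge2-4/q.$$

Now take a non-adaptive algorithm with $N$ measurements that is $\varepsilon'$-accurate on $K_1$ for some $\varepsilon'<2-4/q$. Some block $u_j$ receives at most $N/k$ measurements in expectation. Let $\vartheta=(e_j,0,\dots,0)$. By (1) and Pinsker's inequality, $\mathrm{TV}(P_\vartheta,P_{\theta_{jl}})\le\sqrt{N/(4mk)}$ for every $l$.

Under $P_\vartheta$, the probability that the output is within $\varepsilon'$ of $\theta_{jl}$, averaged over $l$, is at most $1/2$. Therefore
$$\frac23\le\frac12+\sqrt{\frac N{4mk}},$$
which gives $N\ge mk/9$. This bound also applies to $K_2$ and $K_3$, since they contain $K_1$.

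**Choice of constants.** In cases 1 and 2, take $q=8$, $\gamma=1/(6\rho)$ and $\varepsilon=6\gamma$. In case 3, take $\varepsilon=1+3\gamma$, with $\gamma$ small and $q$ large enough that $\rho(1+3\gamma)<2-4/q$. Letting $k$ grow proves the theorem. ∎
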